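# HOW MANY FIXED POINT STEPS SHOULD PRECEDE A NEWTON STEP FOR THE ABSOLUTE VALUE EQUATION?

Claude

*Autonomous unpublished manuscript*

*We study two-step methods for $Ax-|x|=b$ in which a predictor linearly combines $m$ fixed point residuals and a full generalized Newton step follows. We ask how large $m$ must be for global convergence, in all dimensions, whenever $\|A^{-1}\|_2\le\nu<1$. For predictors with constant coefficients, the least such $m$ is asymptotic to $(\log 3)/(1-\nu)$ as $\nu\to1$. It is attained by the Halpern scheme of Park and Ryu, whereas plain fixed point steps need an extra factor of order $\log(1/(1-\nu))$. The resulting method has the one-iteration error factor $2\nu^{m+1}/(1-\nu^{m+1})$. This is the best possible for every $m$ and $\nu$, even if the coefficients may depend on the residuals. For $m=1$ we obtain finite termination whenever $\|A^{-1}\|_2<1/\sqrt3$.*

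**Keywords:** Absolute value equation, Generalized Newton method, Two-step method, Halpern iteration, Lower bound.

**MSC2020:** 65H10, 90C33, 49M15, 47J26.

## 1. Introduction

This paper concerns the absolute value equation (AVE)

$$f(x):=Ax-|x|-b=0, \tag{1}$$

where $A\in R^{n\times n}$, $b\in R^n$ and $|x|$ is taken componentwise. Norms are Euclidean unless indicated otherwise. If $\|A^{-1}\|<1$, then (1) has a unique solution $x^*$ [7], which attracts the iterates of the fixed point map $T(x)=A^{-1}(|x|+b)$; see also [11]. Mangasarian's generalized Newton method [6] iterates

$$N(x)=(A-D(x))^{-1}b,\qquad D(x)=\mathrm{diag}(\mathrm{sign}(x)).$$

It reaches $x^*$ in finitely many steps if $\|A^{-1}\|<1/3$ [1,4], but it can cycle once $\|A^{-1}\|>1/2$ [4]. Conditions in the maximum norm are given in [10]. Smoothing with a line search covers the whole range $\|A^{-1}\|<1$ [2]. Our subject is methods that take every Newton step in full.

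Esmaeili, Mirzapour and Mahmoodabadi [3] proposed to look one fixed point step ahead before each linear solve:

$$y^k=T(x^k),\qquad x^{k+1}=x^k-(A-D(y^k))^{-1}f(x^k). \tag{2}$$

They proved convergence for $\|A^{-1}\|<1/4$ and asserted boundedness for $\|A^{-1}\|<1$. This raises a question. *How far must one look ahead, and in what way, to cover a prescribed range $\|A^{-1}\|\le\nu$?*

The boundedness assertion turns out to be false, and replacing $T$ by $T^m$ in (2) does not give convergence for any $\nu>1/2$ (Example 3.1). We therefore take the Newton step from the predicted point, $x^{k+1}=N(y^k)$, and optimize over predictors that linearly combine $m$ fixed point residuals. In Sect. 2 we prove the following worst-case results, in which the dimension is unrestricted.

- The best error factor of one iteration is exactly $2\nu^{m+1}/(1-\nu^{m+1})$ (Propositions 2.1 and 2.2). For $m=1$, at the cost of (2), this gives finite termination for $\|A^{-1}\|<1/\sqrt3$.
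- With constant coefficients, the least $m$ that guarantees convergence is $(\log3)/(1-\nu)+O((1-\nu)^{-1/2})$. This is our main result (Proposition 2.3). Coefficients that depend on the residuals can at best replace $\log 3$ by $\log 2$ (Proposition 2.2).
- For the plain predictor $T^m$, the least such $m$ is asymptotic to $\frac1{1-\nu}\log\frac1{1-\nu}$ (Proposition 2.4).

The closest earlier work comes from other fields. Pollock, Rebholz, Tu and Xiao [9] compose a Picard step with a Newton step for the Navier–Stokes equations. Winnicki and Srikant [12] show that a plain look-ahead of order $\frac1{1-\nu}\log\frac1{1-\nu}$ suffices for policy iteration in Markov games with discount factor $\nu$. Our predictor is the Halpern iteration [5] with the weights of Park and Ryu [8], and its residual estimate (Lemma 2.2) is theirs. They also prove that estimate optimal. A lower bound on a residual does not show that a subsequent Newton iteration fails, however. For that we construct absolute value equations with periodic orbits, one for every constant-coefficient predictor that is too short. Sect. 3 contains the counterexample to (2) and numerical values of the bounds.

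## 2. The anchored two-step algorithm and its optimality

For $0<\nu<1$, let $\mathcal C_\nu$ be the class of equations (1), of all dimensions, with $\|A^{-1}\|\le\nu$. Write $B=A^{-1}$, $c=Bb$ and

$$T(x)=B|x|+c,\qquad r(x)=T(x)-x=-A^{-1}f(x).$$

The map $T$ is a $\nu$-contraction. The point $N(y)$ is the fixed point of the $\nu$-contraction $u\mapsto BD(y)u+c$, which agrees with $T$ at $y$.

A *predictor of length $m\ge1$* is a rule

$$z^0=x,\qquad z^j=x+\sum_{i<j}h_{ji}\,r(z^i)\quad(1\le j\le m),\qquad P(x)=z^m, \tag{3}$$

where each $h_{ji}$ is an arbitrary real function of $r(z^0),\dots,r(z^{j-1})$. Anderson acceleration restarted at $x$ is an example. The predictor is *constant* if the $h_{ji}$ are real constants, which may be chosen with knowledge of $\nu$. Picard, Mann, Halpern and momentum schemes with preset parameters are constant predictors.

We call $P$ *$\nu$-safe* if the iteration

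$$x^{k+1}=N(P(x^k)) \tag{4}$$

converges to $x^*$ for every equation in $\mathcal C_\nu$ and every $x^0$. Since $N$ takes finitely many values, convergence means that $x^k=x^*$ for all large $k$.

**Algorithm 2.1. Anchored two-step algorithm**

*Initializing:* choose $m\ge1$, $\nu\in(0,1)$ and $x^0\in R^n$. Repeat the following two steps until $f(x^k)=0$.

*First step:* put $z^0=x^k$ and, for $j=1,\dots,m$,

$$z^j=x^k+\frac{1-\nu^{2j}}{1-\nu^{2j+2}}\,\big(T(z^{j-1})-x^k\big).$$

*Second step:* put $x^{k+1}=(A-D(z^m))^{-1}b$.

We begin with two lemmas.

**Lemma 2.1.** *Let $\|A^{-1}\|\le\mu<1$. For every $y$, both $x^*$ and $N(y)$ lie in the ball with centre $y+r(y)/(1-\mu^2)$ and radius $\mu\|r(y)\|/(1-\mu^2)$.*

*Proof.* Each of the two points is the fixed point $u$ of a $\mu$-contraction that sends $y$ to $y+r(y)$. Hence $\|r(y)-(u-y)\|^2\le\mu^2\|u-y\|^2$. Completing the square in $u-y$ gives the claim. □

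**Lemma 2.2** (Park and Ryu [8]). *Let $\|A^{-1}\|\le\nu$. The first step of Algorithm 2.1, started at $x$, gives*

$$\|r(z^m)\|\le\frac{(1-\nu^2)\nu^m}{1-\nu^{m+1}}\,\|x-x^*\|.$$

*Proof.* We include a proof for completeness. Put $s=\nu^2$ and

$$g_j=\frac{r(z^j)}{1-s},\qquad o_j=z^j+g_j-x,\qquad E_j=s^j\|o_j\|^2-\|g_j\|^2.$$

Then $z^j-x=o_j-g_j$ and $T(z^j)-x=o_j-sg_j$. The contraction inequality for the pair $z^j,z^{j-1}$ becomes

$$C_j:=s\|g_j-g_{j-1}\|^2-\|o_j-o_{j-1}\|^2\ge0.$$

Fix $j\ge1$ and let $a=s^j$. By the definition of $z^j$, there is a vector $w$ with $o_j=g_j+(1-a)w$ and $o_{j-1}=sg_{j-1}+(1-as)w$. Substitution gives

$$\frac{E_j}{1-a}-\frac{sE_{j-1}}{1-as}=s\|g_{j-1}\|^2-\|g_j\|^2+2a\,w^T(g_j-sg_{j-1})-a^2(1-s)\|w\|^2=\frac{C_j}{1-s}.$$

Since $E_0=0$, we obtain $E_m\ge0$, that is, $\|g_m\|\le\nu^m\|o_m\|$. Lemma 2.1 gives $\|o_m\|\le\|x-x^*\|+\nu\|g_m\|$. These two inequalities imply the claim. □

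**Proposition 2.1.** *If $\|A^{-1}\|\le\nu$, then Algorithm 2.1 satisfies*

$$\|x^{k+1}-x^*\|\le\frac{2\nu^{m+1}}{1-\nu^{m+1}}\,\|x^k-x^*\|. \tag{5}$$

*Its predictor is therefore $\nu$-safe when $\nu^{m+1}<1/3$. With the choice $\nu=3^{-1/(m+1)}$, the algorithm terminates at $x^*$ from every starting point whenever $\|A^{-1}\|<3^{-1/(m+1)}$.*

*Proof.* Let $\mu=\|A^{-1}\|$. By Lemma 2.1,

$$\|N(y)-x^*\|\le\frac{2\mu}{1-\mu^2}\,\|r(y)\|. \tag{6}$$

Take $y=z^m$ and apply Lemma 2.2. The coefficient in (6) increases strictly with $\mu$. So (5) holds, and it holds with a strictly smaller factor if $\mu<\nu$. The factor in (5) equals $1$ at $\nu^{m+1}=1/3$. □

**Remark 2.1.** For $m=1$ and $\nu=1/\sqrt3$ the method reads

$$y^k=x^k-\tfrac34A^{-1}f(x^k),\qquad x^{k+1}=(A-D(y^k))^{-1}b.$$

Its range $\|A^{-1}\|<0.577\ldots$ contains equations on which the generalized Newton method cycles, and equations on which (2) diverges.

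We now turn to lower bounds. It is convenient to leave some coordinates outside the absolute value. A *model* is a map $T(z)=B\phi(z)+c$ with $\|B\|\le\nu$, where $\phi(z)_i=|z_i|$ on a set of *folded* coordinates and $\phi(z)_i=z_i$ on the others. We allow $B$ to be singular.

In a model, $D(y)_{ii}$ is $\mathrm{sign}(y_i)$ on folded coordinates and $1$ elsewhere, and the *Newton point* is $N(y)=(I-BD(y))^{-1}c$. The definitions of $r$, $P$ and the fixed point $x^*$ are unchanged. The residual of a Newton point vanishes in every row of $T$ that involves no folded variable.

A *false cycle* is a periodic orbit of (4) other than the constant orbit $x^*$. It is *strict* if the predictions along it have no zero folded coordinate.

**Lemma 2.3.** *Consider a model and a predictor $P$.*

*(a) Suppose that $B$ is invertible, and let $X$ be a finite set of points. There are an equation in $\mathcal C_\nu$ and a vector $v$ such that the solution of the equation is $x^*+v$ and its iteration (4) sends $x+v$ to $N(P(x))+v$ for all $x\in X$. In particular, if the model has a false cycle, then $P$ is not $\nu$-safe.*

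*(b) If $P$ is constant and the model has a strict false cycle, then $P$ is not $\nu$-safe, even if $B$ is singular.*

*Proof.* Let $v$ be $0$ on the folded coordinates and $M$ on the others. Put $\hat c=c+v-Bv$ and $\hat T(z)=B|z|+\hat c$. Only finitely many points $z$ are involved: $x^*$ and the points $z^j$ generated from $X$. For large $M$, the unfolded coordinates of all the points $z+v$ are positive, and then $\hat T(z+v)=T(z)+v$. So the residuals, the coefficients $h_{ji}$ and the matrices $D$ are preserved. Since $Dv=v$, the Newton points are translated by $v$. If $B$ is invertible, take $A=B^{-1}$ and $b=A\hat c$. This proves (a).

For (b), translate the cycle in the same way, and let $D_k$ be its sign matrices. No prediction now has a zero coordinate. Replace the zero singular values of $B$ by a small positive number, obtaining an invertible $B'$ with $\|B'\|\le\nu$. The points $(I-B'D_k)^{-1}\hat c$, their residuals and their predictions depend continuously on $B'$. For a small perturbation the residuals stay nonzero and the predictions keep the signs $D_{k+1}$, so the false cycle persists. □

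A *delay line* in a model consists of $m$ unfolded coordinates $\ell_1,\dots,\ell_m$ with $T(z)_{\ell_i}=\nu z_{\ell_{i-1}}$ for $2\le i\le m$. Chains of this kind are the standard tool in lower bounds for first-order methods, for example in [8].

**Lemma 2.4.** *Suppose that $r(x)$ vanishes in the rows $\ell_2,\dots,\ell_m$ of a delay line. Then $z^j_{\ell_m}=x_{\ell_m}$ for $j<m$ in (3). If, in addition, $p$ is a coordinate such that $T(z)_p$ depends only on $z_{\ell_m}$ and $r(x)_p=0$, then $z^j_p=x_p$ for $j\le m$.*

*Proof.* We claim that $z^j_{\ell_i}=x_{\ell_i}$ whenever $i>j$. This is clear for $j=0$. If it holds for all $j'<j$, then $r(z^{j'})_{\ell_i}=r(x)_{\ell_i}=0$ for $i>j$, and (3) gives the claim for $j$. Under the additional hypothesis, $r(z^j)_p=x_p-z^j_p$ for $j<m$. A second induction using (3) gives $z^j_p=x_p$ for $j\le m$. □

**Proposition 2.2.** *Let $P$ be any predictor of length $m$, and put $\theta=\nu^{m+1}$.*

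*(a) The supremum of $\|N(P(x))-x^*\|/\|x-x^*\|$, over all equations in $\mathcal C_\nu$ and all $x\ne x^*$, is at least $2\theta/(1-\theta)$. Thus (5) is optimal.*

*(b) If $\theta>1/2$, then $P$ is not $\nu$-safe.*

*Proof.* (a) Take one folded coordinate $p$ and one delay line, with

$$T(z)_{\ell_1}=-\nu|z_p|,\qquad T(z)_p=1+\nu z_{\ell_m}.$$

Here $B$ is $\nu$ times a signed permutation matrix. The points whose residual vanishes outside row $\ell_1$ form a straight line, parametrized affinely by the coordinate $p$. This line contains $x^*$ and all Newton points, and $x^*_p=1/(1+\theta)$.

Choose $x$ on the line with $x_p=-\delta<0$. Lemma 2.4 gives $P(x)_p=-\delta$, so $N(P(x))_p=1/(1-\theta)$. The ratio of the two errors is

$$\frac{(1-\theta)^{-1}-(1+\theta)^{-1}}{(1+\theta)^{-1}+\delta},$$

which tends to $2\theta/(1-\theta)$ as $\delta\to0$. Now apply Lemma 2.3(a).

(b) We insert delay lines into the cyclic example of [4]. Decreasing $\nu$ only shrinks $\mathcal C_\nu$, so we may assume $1/2<\theta<1/\sqrt2$. Take folded coordinates $p_i$ and delay lines $\ell^i$, indexed modulo $L$, with

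$$T(z)_{\ell^i_1}=\nu|z_{p_i}|,\qquad T(z)_{p_{i+1}}=1+\nu z_{\ell^i_m}.$$

The matrix $B$ is $\nu$ times a permutation matrix. The folded coordinates $\xi_i$ of the Newton point for signs $d_i$ satisfy $\xi_{i+1}=1+\theta d_i\xi_i$. Let $d_0=-1$, and let all other signs be $+1$. As $L\to\infty$,

$$\xi_0=\frac{1-\theta^L}{(1-\theta)(1+\theta^L)}\to\frac1{1-\theta},\qquad \xi_1\to\frac{1-2\theta}{1-\theta}<0,\qquad \xi_2\to\frac{1-2\theta^2}{1-\theta}>0.$$

Hence, for large $L$, $\xi_1$ is negative and all other $\xi_i$ are positive. By Lemma 2.4 the predictor does not change these coordinates. The single negative sign therefore moves one place around the ring in each iteration. This is a false cycle, and Lemma 2.3(a) applies. □

An error factor above $1$ in a single iteration does not by itself produce a cycle. To close the gap between $\theta=1/3$ and $\theta=1/2$, we classify constant predictors by one number.

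Let $P$ be constant. By induction on (3), each $z^j$ is an affine combination of $x,T(z^0),\dots,T(z^{j-1})$ whose weights depend only on the $h_{ji}$. In particular,

$$P(x)=t\,x+\sum_{j<m}w_j\,T(z^j),\qquad t+\sum_{j<m}w_j=1. \tag{7}$$

We call the real number $t$ the *anchor weight* of $P$. Put

$$\sigma=\nu^{m+2},\qquad\tau=\sqrt{\nu^{-2}-1}.$$

The next two lemmas show that the anchor weight of a safe predictor can be neither too small nor too large.

**Lemma 2.5.** *A constant predictor with $\sigma(3-4t)>1$ is not $\nu$-safe.*

*Proof.* We adapt the familiar two-cycle of Newton's method for an S-shaped scalar function. Take folded coordinates $p,q$, one delay line and a number $0<\gamma<\sigma$, with

$$T(z)_q=\nu(1-|z_p|),\qquad T(z)_{\ell_1}=\nu|z_q|,\qquad T(z)_p=-\gamma-\nu z_{\ell_m}.$$

The matrix $B$ is $\nu$ times a signed permutation matrix. For $d=\pm1$, let $x$ be the Newton point for the signs $(d,d)$. Then $x_p=-\gamma-\sigma d(1-dx_p)$, so

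$$x_p=-\frac{\gamma+d\sigma}{1-\sigma}.$$

This number has sign $-d$, and hence $x_q=\nu(1+|x_p|)$.

By Lemma 2.4, $z^j_p=x_p$ for all $j\le m$. Thus $T(z^j)_q=\nu(1-|x_p|)$, and (7) gives

$$P(x)_p=x_p,\qquad P(x)_q=\nu\big(1-(1-2t)|x_p|\big).$$

Let $\gamma$ increase to $\sigma$. For $d=-1$ we have $x_p\to0$, so $P(x)_q\to\nu>0$. For $d=1$ we have $|x_p|\to2\sigma/(1-\sigma)$, so

$$P(x)_q\to\nu\,\frac{1-\sigma(3-4t)}{1-\sigma}<0.$$

For $\gamma$ close to $\sigma$, the prediction therefore has signs $(-d,-d)$ in both cases. This is a false cycle of period two, and Lemma 2.3(a) applies. □

For large $t$ we use a feedback term that amplifies the Newton point but vanishes at every point visited by the predictor.

**Lemma 2.6.** *A constant predictor with $\sigma t\ge\tau$ is not $\nu$-safe.*

*Proof.* Take a block $u\in R^8$ of folded coordinates, indexed by the cube $\{-1,1\}^3$. Let $\mathbf 1$ be the vector of ones. Let $\chi_1,\chi_2,\chi_3\in\{-1,1\}^8$ be the coordinate functions of the cube, indexed modulo $3$, and let $\psi_i$ be the componentwise product of $\chi_i$ and $\chi_{i+1}$. The seven vectors $\mathbf 1,\chi_i,\psi_i$ are mutually orthogonal and have norm $\sqrt8$.

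Add three delay lines $\ell^1,\ell^2,\ell^3$, and define

$$T(z)_{\ell^i_1}=\nu\,\frac{\chi_i^T|z_u|}{\sqrt8},\qquad T(z)_u=\mathbf 1+\nu\sum_{i=1}^3\left(\nu\,\frac{\psi_i^T|z_u|}{\sqrt8}+\sqrt{1-\nu^2}\;z_{\ell^i_m}\right)\frac{\chi_{i+1}}{\sqrt8}.$$

We have $(\nu\alpha+\sqrt{1-\nu^2}\,\beta)^2\le\alpha^2+\beta^2$ for all real $\alpha,\beta$. Together with Bessel's inequality, this gives $\|B\|\le\nu$.

Put $K=\nu^{m+1}/\sqrt{1-\nu^2}$. The Newton point $x$ for the sign vector $\chi_i$ is

$$x_u=\mathbf 1+K\chi_{i+1},\qquad x_{\ell^i_j}=\sqrt8\,\nu^j\quad(1\le j\le m),$$

with zeros on the other two lines. Indeed, $\mathrm{diag}(\chi_i)x_u=\chi_i+K\psi_i$. So the linear equations hold on the delay lines, and on the block $u$ they reduce to the identity $K=\nu^2K+\nu^{m+1}\sqrt{1-\nu^2}$.

Run the predictor from $x$. We claim that

$$T(z^j)_u=\mathbf 1+(1-\nu^2)K\chi_{i+1}\qquad(0\le j<m). \tag{8}$$

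Suppose that (8) holds for all indices below $j$. Then $z^j_u$ is an affine combination of vectors of the form $\mathbf 1+\kappa\chi_{i+1}$, so it has this form too. Consequently $|z^j_u|$ lies in the span of $\mathbf 1$ and $\chi_{i+1}$, and it is orthogonal to $\psi_1,\psi_2,\psi_3$. By Lemma 2.4, the last coordinate of each delay line still has its initial value. This proves (8) for $j$.

From (7) and (8),

$$P(x)_u=\mathbf 1+K(1-\nu^2+\nu^2t)\,\chi_{i+1}.$$

Since $K\nu^2t=\sigma t/\tau\ge1$, the coefficient of $\chi_{i+1}$ exceeds $1$. The prediction thus has the sign vector $\chi_{i+1}$ on the block $u$. We obtain a strict false cycle of period three, and Lemma 2.3(b) applies. □

We can now prove the main result.

**Proposition 2.3.** *If $3\nu^{m+2}\ge1+4\tau$, then no constant predictor of length $m$ is $\nu$-safe. Hence, for $1/3\le\nu<1$, the least length $m^*(\nu)$ of a $\nu$-safe constant predictor satisfies*

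$$\frac{\log3-\log(1+4\tau)}{\log(1/\nu)}-2<m^*(\nu)\le\frac{\log3}{\log(1/\nu)}. \tag{9}$$

*In particular,*

$$m^*(\nu)=\frac{\log3}{1-\nu}+O\big((1-\nu)^{-1/2}\big)\qquad(\nu\to1).$$

*Proof.* Suppose that $3\sigma\ge1+4\tau$. If $\sigma t\ge\tau$, apply Lemma 2.6. Otherwise $\sigma(3-4t)>3\sigma-4\tau\ge1$, and Lemma 2.5 applies. Taking logarithms gives the lower bound in (9).

The integer $m=\lfloor\log3/\log(1/\nu)\rfloor\ge1$ satisfies $\nu^{m+1}<1/3$, so Proposition 2.1 gives the upper bound. Finally, $\tau=O(\sqrt{1-\nu})$ and $1/\log(1/\nu)=1/(1-\nu)+O(1)$. □

Our last proposition shows that plain fixed point steps do not attain this order.

**Proposition 2.4.** *The predictor $P=T^m$ is $\nu$-safe if $2\nu^{m+1}<1-\nu$, and it is not $\nu$-safe if $\nu^m>1-\nu$. Its least safe length is therefore*

$$\frac1{1-\nu}\left(\log\frac1{1-\nu}+O(1)\right)\qquad(\nu\to1).$$

*Proof.* We have $\|r(T^m(x))\|\le(1+\nu)\nu^m\|x-x^*\|$. By (6), each iteration multiplies the error by at most $2\nu^{m+1}/(1-\nu)$. This proves the first claim.

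For the second, let $S$ be the cyclic shift of $R^{m+1}$, and let $w=(e_1-e_2)/\sqrt2$. Choose an orthogonal matrix $Q$ with $Qw=e_1$. Consider the model in which only the first coordinate is folded, with

$$B=\nu QSQ^T,\qquad c=e_1+Be_1.$$

For $1\le i\le m$ we have $(B^i)_{11}=\nu^iw^TS^iw=-\tfrac12\nu^i(\delta_{i1}+\delta_{im})$, where $\delta$ is the Kronecker symbol.

The Newton point for the sign $-1$ is $x=e_1$, and $r(x)=2Be_1\ne0$. As long as the earlier iterates have positive first coordinates, induction gives

$$T^j(x)=e_1+2\sum_{i=1}^jB^ie_1.$$

The first coordinate of this vector is $1-\nu>0$ for $1\le j<m$, and it is $1-\nu-\nu^m<0$ for $j=m$. Thus $N(T^m(x))=x$. This is a false cycle of period one, and Lemma 2.3(a) applies. The asymptotic formula follows by taking logarithms in the two conditions. □

**Remark 2.2.** For $m=1$ the two conditions of Proposition 2.4 meet at $\nu=1/2$. So the factor $3/4$ in Remark 2.1 strictly enlarges the range of convergence.

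## 3. Computational results

The results in this section come from closed formulas, not from machine experiments.

**Example 3.1.** We show that (2) can fail for every $\nu\in(1/2,1)$. Let $\mathbf 1=(1,1)^T$ and $w=(1,-1)^T$. Define a symmetric positive definite matrix $A$ by

$$A^{-1}\mathbf 1=\eta\mathbf 1,\qquad A^{-1}w=\nu w,\qquad 0<\eta<\nu.$$

Then $\|A^{-1}\|=\|A^{-1}\|_\infty=\nu$. Put $\eta'=\eta/(1-\eta)$ and $\nu'=\nu/(1-\nu)$, and take $\eta$ so small that $\rho=\nu'-\eta'>1$. For $\kappa\in\{0,1\}$ let $b=\kappa(A-I)\mathbf 1$, so that $x^*=\kappa\mathbf 1$. Consider the points

$$x=\kappa\mathbf 1+\beta(\eta'\mathbf 1\pm\nu'w),\qquad\beta\rho>\kappa.$$

They satisfy $|x|-x=(\beta\rho-\kappa)(\mathbf 1\mp w)$. If the prediction is positive, the next iterate of (2) is $(A-I)^{-1}(|x|-x+b)$. It has the same form as $x$, with the sign reversed and with $\beta$ replaced by $\beta\rho-\kappa$.

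For $\kappa=0$, the prediction $T(x)=\beta(\eta\nu'\mathbf 1\pm\nu\eta'w)$ is positive because $\eta\nu'>\nu\eta'$. The iterates of (2) then grow like $\rho^k$, contrary to [3, Proposition 2.2]. The initial residual is proportional to $\beta$ and can be arbitrarily small, so the preliminary fixed point phase of [3] does not prevent this.

For $\kappa=1$, take $\beta=1/(\rho-1)$, so that $\beta\rho-1=\beta$. As $\eta\to0$, $T(x)$ tends to $\mathbf 1\pm\nu w$. Since $T$ also contracts the maximum norm, for small $\eta$ we have $\|T^m(x)-\mathbf 1\|_\infty<1$ for all $m\ge1$. So (2) with $T^m$ in place of $T$ has the same two-cycle for every $m$.

**Example 3.2.** Table 1 lists the predictor lengths given by Sect. 2. The second row takes the larger of the bounds in Propositions 2.2 and 2.3.

**Table 1.** *Evaluations of $T$ per Newton step for global convergence on $\mathcal C_\nu$.*

| | $\nu=0.9$ | $0.99$ | $0.999$ | $0.9999$ |
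|---|---|---|---|---|
| Necessary for any predictor (3) | 6 | 68 | 692 | 6931 |
| Necessary for a constant predictor | 6 | 68 | 932 | 10434 |
| **Sufficient for Algorithm 2.1** | **10** | **109** | **1098** | **10985** |
| Necessary for $T^m$ | 22 | 459 | 6905 | 92099 |
| Sufficient for $T^m$ | 28 | 527 | 7597 | 99029 |

## 4. Conclusion

We have determined, to leading order, how much look-ahead a full generalized Newton step needs on the class $\|A^{-1}\|\le\nu<1$ when the predictor has constant coefficients. The answer is $(\log3)/(1-\nu)$ fixed point evaluations, and plain fixed point steps lose a logarithmic factor. For predictors whose coefficients depend on the residuals, Algorithm 2.1 still has the optimal one-iteration error factor, and the least safe length still has order $1/(1-\nu)$. In that larger class we have only located the leading constant between $\log2$ and $\log3$.
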